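# Joint maximum likelihood of phylogenies and ancestral states is positively misleading on five or more taxa

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximizing the likelihood over a phylogeny and its ancestral sequences together is known to shrink some branches to length zero. It has been an open question whether this estimator, with all branch lengths free, can be positively misleading, that is, converge on a tree that contradicts the truth. We show that it can. Under every symmetric model and on every binary tree with $m\ge5$ taxa, there is an open set of arbitrarily short branch lengths for which the limiting estimate contradicts $m-4$ of the $m-3$ internal edges. Five taxa are needed: on four taxa with two states, the method is never positively misleading. We also find the sharp condition, with constant $e-1$, on the ratio of the shortest branch to the square of the longest that guarantees recovery of the topology when branches are short. Immediately below this threshold the method can be misled by clock-like data. Finally, misleading examples exist under every reversible model with positive rates.

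## Introduction

The usual phylogenetic likelihood sums over the unobserved states at internal nodes. One can instead maximize over them. This method goes back to Barry and Hartigan [1987], is also called ancestral maximum likelihood, and is used as a fast approximation for short branches by Sagulenko et al. [2018].

An estimator of a tree can fail in two ways. It may contract true edges, which loses information, or it may support edges that are false. Mossel et al. [2009] proved that joint inference fails in the first way, by converging to a star. They pointed out that this does not make it positively misleading, and Steel [2011, Section 3.4] recorded that stronger property as an open question.

Shaw and Matsen [preprint, Theorem 1] state that a wrong four-taxon topology has greater limiting joint likelihood than the true one in a region of long branches, under the two-state model. Their theorem constrains the fitted pendant branches to be equal in pairs. Their argument for removing the constraint uses concavity, which holds for fixed ancestral states but need not survive maximization over them. The published version [Shaw et al., 2019] establishes zero-length internal branches and biased branch lengths, which are again failures of the first kind.

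Here we answer Steel's question for the unconstrained estimator. We obtain a wrong topology from every tree with at least five taxa, for any number of states, and with branches as short as desired. We also show that the four-taxon comparison of Shaw and Matsen cannot hold once its constraint is lifted. Our starting point is the entropy form of the objective, due to Addario-Berry et al. [2004], and its infinite-data version in Mossel et al. [2009]. We rederive what we need of both.

## Phylogenetic maximum likelihood

Let $\tau$ be an unrooted binary tree with $m$ labeled tips. We identify each edge with its *split*, the bipartition of the tips that it induces. Pendant edges give the *trivial* splits. Two splits are *compatible* if they occur together in some tree, or equivalently if a side of one is disjoint from a side of the other. A *cherry* is a pair of tips with a common neighbor.

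Characters have $r\ge2$ states and evolve by a stationary reversible Markov process with a known rate matrix $Q$, whose off-diagonal entries are positive. The branch lengths are $t_\sigma\in[0,\infty]$.

Except in Theorem 4, we state our results for the symmetric model. This is the binary symmetric model when $r=2$ and the Jukes–Cantor model when $r=4$. Put $\rho=r-1$. We describe an edge by its *odds* $\lambda\in[0,1]$: the state is preserved with probability $1/(1+\rho\lambda)$ and moves to each other state with probability $\lambda/(1+\rho\lambda)$. The fidelity of the edge is $\theta=(1-\lambda)/(1+\rho\lambda)$, and its length is $-(\rho/r)\log\theta=\rho\lambda+O(\lambda^2)$.

### The joint objective

For an alignment column $y$, let

$$G_{\tau,t}(y)=\max_{h}\Pr(Y=y,H=h\mid\tau,t),$$

where $h$ ranges over the ancestral states. For a distribution $P$ on columns, define the loss

$$L_P(\tau,t)=-\sum_yP(y)\log G_{\tau,t}(y).\tag{1}$$

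The data are $n$ independent columns generated on a binary tree $\tau^*$. A *joint estimate* is any global minimizer of (1) over $(\tau,t)$ when $P$ is the empirical distribution. A *limit fit* is any global minimizer when $P$ is the generating distribution.

A fit *retains* a split if the corresponding edge has positive length. A split is *false* if it is not a split of $\tau^*$. Since $\tau^*$ is binary, every false split is incompatible with a true one. Joint inference is *positively misleading* if, almost surely, every joint estimate retains a false split for all large $n$.

## Misleading behavior of joint inference

This section gives the results. Their proofs are in the Appendix.

### Five or more taxa

**Theorem 1.** *Let $r\ge2$, and let $\tau^*$ be any binary tree with $m\ge5$ tips. Let $S|S^c$ be any nontrivial split such that $S$ properly contains a cherry of $\tau^*$. For every $\varepsilon>0$ there is a nonempty open set of generating branch lengths in $(0,\varepsilon)^{2m-3}$ with the following property. Almost surely, for all large $n$, every joint estimate retains exactly the trivial splits and $S|S^c$, with lengths bounded away from zero.*

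*The split $S|S^c$ can be chosen to be incompatible with $m-4$ of the $m-3$ nontrivial splits of $\tau^*$. In particular, joint inference is positively misleading.*

The mechanism is that an edge pays for itself when its site pattern is more than $e=2.718\ldots$ times as probable as the best single explanation that avoids the edge (Lemma 2). Two equally good explanations are therefore too few to produce an edge, but three are enough.

For example, take five taxa with cherries $\{1,2\}$ and $\{3,4\}$, and let $\delta$ be small. Give tips $1,2,3$ odds $\delta^2$ and tips $4,5$ odds $\delta^3$. Give the edge above $\{1,2\}$ odds $\delta^4$, and make the other internal edge negligible.

- The pattern $12|345$ has two explanations of weight $\delta^4$, so its edge is lost.
- The pattern $123|45$ has three explanations of weight $\delta^6$: changes at tips $1,2,3$; changes above $\{1,2\}$ and at tip $3$; and changes at tips $4,5$.

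The estimate acquires the edge $123|45$, which contradicts the cherry $\{3,4\}$.

### Four taxa

**Theorem 2.** *Let $r=2$ and $m=4$, with arbitrary positive finite generating branch lengths. Then some limit fit has topology $\tau^*$, and the probability that a joint estimate retains a false split does not tend to one. If the two pendant branches in each cherry have different lengths, then almost surely no joint estimate retains a false split for all large $n$.*

Thus, for the binary symmetric model, joint inference can be positively misleading on a given topology if and only if that topology has at least five tips.

### The threshold for short branches

Call a tree *clock-like* if some point of it is equidistant from all tips.

**Theorem 3.** *Fix $r\ge2$, $m\ge4$ and $\kappa>0$. For all sufficiently small $g$, the following statements hold almost surely for all large $n$.*

1. *If $\kappa>e-1$ and all generating odds lie in $[\kappa g^2,g]$, every joint estimate retains exactly the splits of $\tau^*$.*
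2. *If $\kappa<e-1$, every binary tree has generating odds in $[\kappa g^2,g]$ for which a true internal edge is estimated to have length zero.*
3. *If $\kappa<e-1$ and $m\ge6$, there is a clock-like binary tree with odds in $[\kappa g^2,g]$ for which every joint estimate retains a false split.*

In units of substitutions per site, if the longest branch has length $\ell$, the critical length of the shortest is asymptotically $(e-1)\ell^2/(r-1)$.

### General reversible models

**Theorem 4.** *For every reversible rate matrix with positive off-diagonal entries, there is a binary tree such that, for every $\varepsilon>0$, joint inference is positively misleading on a nonempty open set of branch lengths in $(0,\varepsilon)$.*

## Discussion

Joint inference can give an edge of positive length to a group that does not exist in the generating tree, even with unlimited data from the model being fitted. Neither short branches nor clock-like data prevent this. For short branches, what matters is the size of the shortest branch relative to the square of the longest.

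The failure differs from the long-branch attraction of parsimony [Felsenstein, 1978], which already occurs on four taxa. Here a true edge is first contracted. The changes that occurred on it are left underexplained, and a false edge then absorbs the excess.

Several questions remain. The limiting tree in Theorem 1 is wrong but not fully resolved, and we do not know whether a wrong limit can have all $2m-3$ branches positive. Theorem 2 is proved only for two states. In Theorem 3, how small $g$ must be may depend on $m$, and the fit in part 3 is not itself constrained to be clock-like.

## References

L. Addario-Berry, B. Chor, M. Hallett, J. Lagergren, A. Panconesi, and T. Wareham. Ancestral maximum likelihood of evolutionary trees is hard. *Journal of Bioinformatics and Computational Biology*, 2(2):257–271, 2004.

D. Barry and J. A. Hartigan. Statistical analysis of hominoid molecular evolution. *Statistical Science*, 2:191–207, 1987.

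J. Felsenstein. Cases in which parsimony or compatibility methods will be positively misleading. *Systematic Zoology*, 27(4):401–410, 1978.

E. Mossel, S. Roch, and M. Steel. Shrinkage effect in ancestral maximum likelihood. *IEEE/ACM Transactions on Computational Biology and Bioinformatics*, 6(1):126–133, 2009. arXiv:0802.0914.

P. Sagulenko, V. Puller, and R. A. Neher. TreeTime: maximum-likelihood phylodynamic analysis. *Virus Evolution*, 4(1):vex042, 2018.

D. A. Shaw and F. A. Matsen IV. Joint maximum-likelihood of phylogenies and ancestral states is not consistent. Preprint.

D. A. Shaw, V. C. Dinh, and F. A. Matsen IV. Joint maximum likelihood of phylogeny and ancestral states is not consistent. *Molecular Biology and Evolution*, 36(10):2352–2357, 2019.

M. Steel. Can we avoid "SIN" in the house of "no common mechanism"? *Systematic Biology*, 60(1):96–109, 2011. Section number as in arXiv:0912.0041.

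## Appendix

### Site pattern formulation

In the symmetric model, take the states to be $\mathbb Z_r$. A *pattern* $\chi$ is a column modulo addition of a constant. A *history* of $\chi$ is an extension of it to all vertices. The *weight* of a history is the product of $\lambda_\sigma$ over the edges on which the state changes.

Let $M_\lambda(\chi)$ be the largest weight of a history of $\chi$, and let $Z(\lambda)=\prod_\sigma(1+\rho\lambda_\sigma)$. The generating probability $P(\chi)$ is the total $\lambda^*$-weight of the histories of $\chi$, divided by $Z(\lambda^*)$. It is positive for every $\chi$ when the pendant odds are positive, which we assume. Up to the constant $\log r$,

$$L_P(\tau,\lambda)=\log Z(\lambda)-\sum_\chi P(\chi)\log M_\lambda(\chi).\tag{2}$$

We set $\lambda_\sigma=0$ for splits absent from $\tau$. The loss depends only on the vector $\lambda$, since edges with zero odds can be contracted.

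A sum of two histories changes only where one of them does, and all odds are at most one. Hence

$$M_\lambda(\chi+\chi')\ge M_\lambda(\chi)M_\lambda(\chi').\tag{3}$$

For a split $\sigma$, let $\chi_\sigma$ be the indicator of one side. By symmetry, the $\rho$ patterns $j\chi_\sigma$ with $j\neq0$ share a probability $P_\sigma$ and a maximal weight $M_\sigma(\lambda)$. Write $M^-_\sigma(\lambda)$ for the value of $M_\sigma$ after $\lambda_\sigma$ is set to zero.

A *rule* $f$ on $\tau$ selects one history for each pattern. Let $p_\sigma(f)$ be the $P$-probability that the selected history changes on $\sigma$. With $0\log0=0$,

$$L_P(\tau,\lambda)=\min_f\sum_\sigma\big[\log(1+\rho\lambda_\sigma)-p_\sigma(f)\log\lambda_\sigma\big].$$

Each summand has the unique minimizer

$$\lambda_\sigma=\min\Big\{1,\ \frac{p_\sigma(f)}{\rho(1-p_\sigma(f))}\Big\}.\tag{4}$$

Its minimum value $h_r(p_\sigma(f))$ is continuous in $p_\sigma(f)$. For $p\le1/2$, $h_2(p)$ is the binary entropy $h(p)$.

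Call $\sum_\sigma h_r(p_\sigma(f))$ the *cost* of $(\tau,f)$. The minimizers of (2) are exactly those obtained through (4) from pairs of least cost. At a minimizer, every rule selecting histories of maximal weight has least cost and satisfies (4).

**Lemma 1.** *If $P'$ is close enough to $P$, every pair $(\tau,f)$ of least cost for $P'$ has least cost for $P$. Consequently every minimizer of $L_{P'}$ has the same topology and retained splits as some minimizer of $L_P$, and its distance from that minimizer tends to zero as $P'\to P$.*

*Proof.* There are finitely many pairs, and their costs are continuous in $P$. Under a distribution of full support, (4) is positive exactly when $f$ uses $\sigma$ for some pattern. Also, (4) is continuous in $P$. ∎

By the strong law of large numbers, statements about the splits retained by all limit fits therefore pass to joint estimates. They also persist under small changes of the generating parameters.

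### Adding and removing an edge

**Lemma 2.** *Let $\hat\lambda$ be a limit fit.*

*(a) If $\sigma$ is compatible with every retained split, then $P_\sigma\le eM_\sigma(\hat\lambda)$.*

*(b) If $\sigma$ is retained, then $\hat\lambda_\sigma>M^-_\sigma(\hat\lambda)$. If also $\hat\lambda_\sigma<1$, then $\hat\lambda_\sigma>eM_\sigma^-(\hat\lambda)$.*

*Proof.* (a) We may assume $P_\sigma>M_\sigma(\hat\lambda)$, which is at least $\hat\lambda_\sigma$. Choose a binary tree containing $\sigma$ and the retained splits, and raise $\hat\lambda_\sigma$ to $P_\sigma$. Then $\log Z$ rises by at most $\rho P_\sigma$, no maximal weight decreases, and each $j\chi_\sigma$ has a history of weight $P_\sigma$. Optimality gives

$$0\le\rho P_\sigma-\rho P_\sigma\log\big(P_\sigma/M_\sigma(\hat\lambda)\big).$$

(b) We may assume $M^-=M^-_\sigma(\hat\lambda)>0$. Let $\eta$ be a history of $\chi_\sigma$ of weight $M^-$ with no change on $\sigma$. Let $\eta_0$ be the history of $\chi_\sigma$ whose only change is on $\sigma$. The difference $\eta-\eta_0$ vanishes at the tips and has increment $\pm1$ across $\sigma$.

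Adding a suitable multiple of this difference to any history removes its change on $\sigma$, preserves its pattern, and multiplies its weight by at least $M^-/\hat\lambda_\sigma$. Let $p=p_\sigma(f)$ for a rule $f$ selecting histories of maximal weight. Setting $\hat\lambda_\sigma$ to zero cannot lower the loss, so

$$p\log(\hat\lambda_\sigma/M^-)\ge\log(1+\rho\hat\lambda_\sigma)>0.$$

If $\hat\lambda_\sigma<1$, then (4) gives $\log(1+\rho\hat\lambda_\sigma)=-\log(1-p)>p$. ∎

### Estimates for short branches

In this subsection $m$ and the model are fixed, the generating lengths are $O(g)$, and $g\to0$. Lemma 3 applies to every reversible model under consideration. We write $\pi$ for the stationary distribution.

**Lemma 3.** *If $L_P(\tau,t)\le L_P(\tau^*,t^*)$, then $|\sqrt{t_\sigma}-\sqrt{t^*_\sigma}|=O(g)$ for every split $\sigma$. In the symmetric model the same holds for the odds. In particular, $\lambda_\sigma=O(g)$, and $\lambda_\sigma\sim\lambda_\sigma^*$ whenever $\lambda^*_\sigma/g^2\to\infty$.*

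*Proof.* Write $G=G_{\tau,t}$ and $G^*=G_{\tau^*,t^*}$. We have $\sum_y G(y)\le1$ and $G^*\le P\le r^{m-2}G^*$. Assignments to all vertices with at most one change have total generating probability $1-O(g^2)$ and produce distinct columns. Thus $\sum_y G^*(y)=1-O(g^2)$. Using $2(1-x^{-1/2})\le\log x\le x-1$,

$$\sum_y(\sqrt P-\sqrt G)^2\le\sum_yP\log\frac PG\le\sum_yP\log\frac P{G^*}\le r^{m-2}\sum_y(P-G^*)=O(g^2).\tag{5}$$

Applying (5) to the constant columns shows that all tips agree with probability $1-O(g)$ under $(\tau,t)$. Every fitted path between tips therefore has length $O(g)$, and so does every fitted edge.

Let $y$ have state $\alpha$ on one side of $\sigma$ and state $\beta\ne\alpha$ on the other. Then

$$P(y)=\pi_\alpha Q_{\alpha\beta}t_\sigma^*+O(g^2),\qquad G(y)=\pi_\alpha Q_{\alpha\beta}t_\sigma+O(g^2).$$

Now (5) gives the claim for lengths. The claim for odds follows from $t=\rho\lambda+O(\lambda^2)$. ∎

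**Lemma 4.** *Let $\hat\lambda$ be a limit fit such that $\lambda^*_\sigma=O(M_\sigma(\hat\lambda))$ for every $\sigma$. Then every retained split satisfies*

$$\hat\lambda_\sigma\sim P_\sigma\qquad\text{and}\qquad P_\sigma\ge(e-o(1))M_\sigma^-(\hat\lambda).$$

*Proof.* A history on $\tau^*$ is a sum of one-change histories, one for each edge on which it changes. The hypothesis and (3) therefore give $P(\chi)=O(M_{\hat\lambda}(\chi))$ for every $\chi$.

Let $\sigma$ be retained, and let $f$ select histories of maximal weight. By Lemma 2(b), $f$ uses $\sigma$ for each pattern $j\chi_\sigma$. If it uses $\sigma$ for another pattern, the selected history has a second change, so that pattern has probability $O(g\hat\lambda_\sigma)$. Hence $p_\sigma(f)=\rho P_\sigma+O(g\hat\lambda_\sigma)$. Equation (4) gives the first claim, and Lemma 2(b) gives the second. ∎

### An entropy inequality

**Lemma 5.** *Let $z_0,z_1,z_2,z_3>0$ sum to one, with $z_1+z_2\le\frac12$, $z_1+z_3\le\frac12$ and $z_0z_1\le2z_2z_3$. Then*

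$$h(z_1+z_2)+h(z_1+z_3)<h(z_1)+h(z_2)+h(z_3).$$

*Proof.* Subtract the entropy $-\sum_{i=0}^3z_i\log z_i$ from each side, and call the results $I$ and $J$. Then $I$ is the mutual information of the $2\times2$ table with rows $(z_1,z_2)$ and $(z_3,z_0)$, and

$$J=\phi(z_1+z_2+z_3)-\sum_{i=1}^3\phi(z_i),\qquad\phi(x)=x+(1-x)\log(1-x)=\sum_{k\ge2}\frac{x^k}{k(k-1)}.$$

The series shows that $J>z_2z_3$, and that $J$ is strictly increasing in $z_1$ for fixed $z_2,z_3$. Put $\Delta=z_0z_1-z_2z_3$, so that $\Delta\le z_2z_3$.

If $\Delta\ge0$, bounding the mutual information by the $\chi^2$ divergence gives

$$I\le\frac{\Delta^2}{(z_1+z_2)(z_0+z_2)(z_1+z_3)(z_0+z_3)}=\frac{\Delta^2}{(z_2+\Delta)(z_3+\Delta)}\le z_2z_3<J.$$

If $\Delta<0$, note that the hypotheses give $z_1\le z_0$. Decrease $z_1$ to zero, holding $z_2$, $z_3$ and $z_0+z_1$ fixed. Along this path $z_1\le z_0$ and $\Delta<0$, so

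$$\frac{dI}{dz_1}=\log\frac{z_1(z_0-\Delta)}{z_0(z_1-\Delta)}\le0.$$

Since $I=J$ at $z_1=0$, we again get $I<J$. ∎

### Theorems and proofs

#### Proof of Theorem 1

Let $X=\{1,2\}\subsetneq S$ be a cherry, and put $\sigma_0=S|S^c$. Choose $a_1,\dots,a_m>0$ so that

$$\sum_{i\in U}a_i=\sum_{i\notin U}a_i\iff U\in\{S,S^c\}.$$

This is possible because different splits define different hyperplanes. Let $w(U)=\prod_{i\in U}\delta^{a_i}$, and for $\sigma=U|U^c$ let $w_\sigma=\max\{w(U),w(U^c)\}$.

Give tip $i$ odds $\delta^{a_i}$. Give the edge $X|X^c$ odds $w(X)$, and give all other internal edges odds zero. We study a limit fit $\hat\lambda$ as $\delta\to0$. Each singleton, and also $X$, carries less than half of $\sum_i a_i$.

*Step 1: pattern probabilities.* After contracting the zero edges, the generating tree has two internal vertices: the parent of $X$ and a center. Given the state of the center, sum over the state of the parent. Up to a factor $1+o(1)$, the cherry contributes:

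- $1$ if both its tips agree with the center;
- $\delta^{a_i}$ if only tip $i$ disagrees;
- $2w(X)$ if both tips share a state different from that of the center.

Consider the pattern $\chi_\sigma$ for $\sigma=U|U^c$. Histories whose center has a state absent from the tips have weight $O(w(X^c))=o(w_\sigma)$. Therefore

$$P_\sigma\sim k(U)w(U)+k(U^c)w(U^c),$$

where $k(U)=2$ if $X\subseteq U$ and $k(U)=1$ otherwise. Unless $\sigma=\sigma_0$, one of the two terms is negligible. Writing $i$ for the trivial split of tip $i$, we obtain

$$P_i\sim\delta^{a_i},\qquad P_{\sigma_0}\sim3w_{\sigma_0},\qquad P_\sigma\le(2+o(1))w_\sigma\quad(\sigma\ne\sigma_0).\tag{6}$$

*Step 2: the retained odds.* Trivial splits are compatible with every split, so Lemma 2(a) gives $M_i(\hat\lambda)\ge P_i/e$. By (3), $M_{X|X^c}(\hat\lambda)\ge P_1P_2/e^2$. Thus Lemma 4 applies, and every retained split has $\hat\lambda_\sigma\sim P_\sigma=O(w_\sigma)$.

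*Step 3: every pendant edge is retained.* Suppose that the edge of tip $i$ is not. Let a best history of $\chi_i$ change on $\sigma_1,\dots,\sigma_l$, and choose a side $U_j$ of $\sigma_j$ with $w(U_j)=w_{\sigma_j}$. This history has weight $O(\prod_jw(U_j))$, and on the tips

$$\mathbf 1_{\{i\}}=c_0+\sum_jc_j\mathbf 1_{U_j}$$

for some $c_j\in\mathbb Z_r$.

If some $U_j$ contains $i$, it does so properly, and the weight is $o(\delta^{a_i})$. Otherwise $c_0=1$, so the $U_j$ cover all the other tips. The weight is then $O(w(\{i\}^c))=o(\delta^{a_i})$. Both cases contradict $M_i(\hat\lambda)\ge P_i/e$. Hence $\hat\lambda_i\sim\delta^{a_i}$ for every tip.

*Step 4: the internal edges.* For nontrivial $\sigma$, histories that change only on pendant edges give $M^-_\sigma(\hat\lambda)\ge(1-o(1))w_\sigma$. Since $2<e$, Lemma 4 and (6) show that no nontrivial split other than $\sigma_0$ is retained.

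If $\sigma_0$ were not retained either, the fit would be a star, and $M_{\sigma_0}(\hat\lambda)\sim w_{\sigma_0}$. Since $3>e$, this contradicts Lemma 2(a) and (6).

For small $\delta$, then, every limit fit retains exactly the trivial splits and $\sigma_0$. Fix such a $\delta$ for which all generating lengths are below $\varepsilon$. By Lemma 1, the conclusion holds for all nearby generating parameters, which include an open set with every length positive. Applying Lemma 1 to the empirical distribution proves the first assertion.

*Step 5: the choice of $S$.* Fix a cherry $X$. Let $S$ consist of $X$ and one tip from each other cherry. As $m\ge5$, there is another cherry and $|S^c|\ge2$, so $S$ is admissible.

Take a nontrivial true split other than $X|X^c$. It separates no cherry, and each of its sides contains one. The side not containing $X$ therefore meets both $S$ and $S^c$. The side containing $X$ has a further tip. That tip either lies in no cherry, and so is in $S^c$, or belongs to a cherry on that side which meets $S^c$. Both sides thus meet both $S$ and $S^c$, so the split is incompatible with $\sigma_0$. ∎

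#### Proof of Theorem 2

Let $\tau^*=12|34$. Write $\lambda_1,\dots,\lambda_5\in(0,1)$ and $\theta_1,\dots,\theta_5\in(0,1)$ for the generating odds and fidelities, with the internal edge last. Code the states as $y_i=\pm1$.

Then $\mathbb E[y_iy_j]$ is the product of the fidelities on the path from $i$ to $j$, and $\mathbb E[y_1y_2y_3y_4]=\theta_1\theta_2\theta_3\theta_4$. Put $d_{ij}=\Pr(y_i\ne y_j)<1/2$. Since $\operatorname{maj}(y_1,y_2,y_4)=(y_1+y_2+y_4-y_1y_2y_4)/2$,

$$\mathbb E[y_3\operatorname{maj}(y_1,y_2,y_4)]=\tfrac12\theta_3\big[\theta_5(\theta_1+\theta_2)+\theta_4(1-\theta_1\theta_2)\big]>0.\tag{7}$$

Suppose a limit fit retains a false split, which we may take to be $13|24$. Fix a rule selecting histories of maximal weight. Let $u$ be the state it assigns to the parent of tips $1,3$, and $v$ the state it assigns to the parent of $2,4$. The relabelings $(12)(34)$, $(13)(24)$ and $(14)(23)$ preserve both the true and the false split, and we use them freely.

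Every pattern has positive maximal weight. So the rule never changes state on an unretained edge, and at most one pendant edge at each internal vertex is unretained.

At a vertex with three retained edges, Lemma 2(b) shows that each fitted odds exceeds the product of the other two. Such a vertex takes the majority state of its three neighbors, since otherwise flipping it would increase the weight.

*Case 1: two pendant edges are unretained.* We may assume $u=y_1$ and $v\in\{y_2,y_4\}$. We compare with the rules $u=v=y_i$, which give stars centered at a tip and are available on every topology.

If $v=y_4$, the cost is $h(d_{13})+h(d_{14})+h(d_{24})$. Comparison with the stars centered at $1$ and at $4$ gives $d_{24}\le d_{12}$ and $d_{13}\le d_{34}$. These say that $\theta_4\theta_5\ge\theta_1$ and $\theta_1\theta_5\ge\theta_4$, contradicting $\theta_5<1$.

If $v=y_2$, the cost is $h(d_{13})+h(d_{12})+h(d_{24})$. Comparison with the stars centered at $1$ and at $2$ gives $\theta_2\ge\theta_1$ and $\theta_1\ge\theta_2$. So $\theta_1=\theta_2$, and these stars have the same cost as the fit.

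*Case 2: exactly one pendant edge is unretained.* We may assume $u=y_1$, so that $v=\operatorname{maj}(y_1,y_2,y_4)$. Let $z_0$ be the probability that tips $1,2,4$ agree, and let $z_i$ be the probability that tip $i$ differs from the other two of these. The cost is

$$h(d_{13})+h(z_1)+h(z_2)+h(z_4).$$

Let $\mu$ be the odds corresponding to the fidelity $\theta_4\theta_5$. Then

$$(z_0,z_1,z_2,z_4)\propto(1+\lambda_1\lambda_2\mu,\ \lambda_1+\lambda_2\mu,\ \lambda_2+\lambda_1\mu,\ \mu+\lambda_1\lambda_2).$$

Suppose first that $\lambda_1\le\lambda_2\mu$. Then $z_0z_1\le2z_2z_4$, because

$$(1+\lambda_1\lambda_2\mu)(\lambda_1+\lambda_2\mu)\le2\lambda_2(\mu+\lambda_1\lambda_2\mu^2)\le2(\lambda_2+\lambda_1\mu)(\mu+\lambda_1\lambda_2).$$

Also $z_1+z_2=d_{12}$ and $z_1+z_4=d_{14}$ are below $1/2$. By Lemma 5, replacing $v$ by $y_1$ lowers the cost.

Suppose instead that $\lambda_1>\lambda_2\mu$. In terms of fidelities, this says $\theta_2+\theta_4\theta_5(1-\theta_1\theta_2)>\theta_1$. By (7),

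$$\mathbb E[y_3v]\ge\tfrac12\theta_3\theta_5\big[\theta_1+\theta_2+\theta_4\theta_5(1-\theta_1\theta_2)\big]>\theta_1\theta_3\theta_5=\mathbb E[y_1y_3].$$

Replacing $u$ by $v$ moves the term $h(z_1)$ to the edge of tip $1$, and replaces $h(d_{13})$ by the smaller $h(\Pr(y_3\ne v))$. So Case 2 cannot occur.

*Case 3: all five edges are retained.* Let $s_0$ be the probability of the constant pattern, and $s_i$ that of the pattern separating tip $i$. Let $a,b,c$ be the probabilities of $12|34$, $13|24$ and $14|23$.

Since $u=\operatorname{maj}(y_1,y_3,v)$ and $v=\operatorname{maj}(y_2,y_4,u)$, the internal edge changes only for $13|24$. The pattern separating tip $i$ changes only edge $i$. Each of $12|34$ and $14|23$ changes exactly one of edges $1,3$ and exactly one of edges $2,4$.

Relabel so that $\lambda_1\lambda_3\ge\lambda_2\lambda_4$ and $s_3\le s_1$. The change probabilities of the rule satisfy $p_1\ge s_1$, $p_3\ge s_3$ and $p_1+p_3=s_1+s_3+a+c$. Hence $p_1p_3\ge s_3(s_1+a+c)$. We claim that

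$$bs_0\le2s_1s_3,\qquad bs_2\le2as_3,\qquad bs_4\le2cs_3.\tag{8}$$

Granting this, $b(s_0+s_2+s_4)\le2p_1p_3$. For $i=1,3$ we have $p_i+b\le s_i+a+b+c$. The right side is the probability that tip $i$ differs from the majority of the other three, which is below $1/2$ by (7) and symmetry. Lemma 5, applied to $(s_0+s_2+s_4,\,b,\,p_1,\,p_3)$, gives

$$h(p_1+b)+h(p_3+b)<h(b)+h(p_1)+h(p_3).$$

Thus replacing $u$ by $v$ lowers the cost, and Case 3 cannot occur.

It remains to prove (8). Define

$$S_0=1+\lambda_1\lambda_2\lambda_3\lambda_4,\qquad S_i=\lambda_i+\prod_{j\le4,\ j\ne i}\lambda_j,$$

$$A=\lambda_1\lambda_2+\lambda_3\lambda_4,\qquad B=\lambda_1\lambda_3+\lambda_2\lambda_4,\qquad C=\lambda_1\lambda_4+\lambda_2\lambda_3.$$

Dropping the common normalizing factor, which does not affect (8), the pattern probabilities are

$$\begin{aligned}s_0&=S_0+\lambda_5A,&a&=A+\lambda_5S_0,&b&=B+\lambda_5C,&c&=C+\lambda_5B,\\ s_1&=S_1+\lambda_5S_2,&s_2&=S_2+\lambda_5S_1,&s_3&=S_3+\lambda_5S_4,&s_4&=S_4+\lambda_5S_3.\end{aligned}$$

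From $B\le2\lambda_1\lambda_3$ we get

$$BS_0\le2\lambda_1S_3\le2S_1S_3,\qquad BS_2\le2\lambda_3A\le2AS_3,\qquad BS_4\le2\lambda_3C\le2CS_3.\tag{9}$$

Direct expansion gives

$$\begin{aligned}S_1S_4+S_2S_3&=CS_0+AB,\\ S_0-A&=(1-\lambda_1\lambda_2)(1-\lambda_3\lambda_4)\ge0,\\ S_0S_3+AS_4-CS_2-BS_1&=\lambda_3(1+\lambda_4^2)(1-\lambda_1^2)(1-\lambda_2^2)\ge0,\\ S_0S_4-CS_1&=\lambda_4(1-\lambda_1^2)(1-\lambda_2^2\lambda_3^2)\ge0.\end{aligned}\tag{10}$$

Using the first identity of (10),

$$\begin{aligned}2s_1s_3-bs_0&=(2S_1S_3-BS_0)+\lambda_5(CS_0+AB)+\lambda_5^2(2S_2S_4-AC),\\ 2as_3-bs_2&=(2AS_3-BS_2)+\lambda_5(2S_0S_3+2AS_4-CS_2-BS_1)+\lambda_5^2(2S_0S_4-CS_1),\\ 2cs_3-bs_4&=(2CS_3-BS_4)+\lambda_5(BS_3+CS_4)+\lambda_5^2(2BS_4-CS_3).\end{aligned}$$

The first line is nonnegative by (9) and $\lambda_5CS_0\ge\lambda_5^2AC$. Every coefficient in the second line is nonnegative by (9) and (10). In the third line, the constant term is nonnegative by (9), so it is at least $\lambda_5^2$ times itself. That line is therefore at least $\lambda_5^2(CS_3+BS_4)$. This proves (8).

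*Conclusion.* A limit fit with a false split must be a path through the four tips whose middle edge joins a true cherry with equal fidelities. A star then has the same cost and can be realized on $\tau^*$. So some limit fit always has topology $\tau^*$. If $\theta_1\ne\theta_2$ and $\theta_3\ne\theta_4$, no limit fit has a false split, and Lemma 1 gives the last assertion of the theorem.

Finally, suppose $\theta_1=\theta_2$ or $\theta_3=\theta_4$. By Lemma 1, for large $n$ any joint estimate with a false split is one of the paths just described. Let $\hat d_{ij}$ be the empirical distances, which are eventually below $1/2$.

- If $\hat d_{13}<\hat d_{23}$ and $\hat d_{14}<\hat d_{24}$, the star at $1$ beats both paths with middle edge $12$.
- If $\hat d_{13}<\hat d_{14}$ and $\hat d_{23}<\hat d_{24}$, the star at $3$ beats both paths with middle edge $34$.

Impose the first pair of inequalities when $\theta_1=\theta_2$, and the second pair when $\theta_3=\theta_4$. The differences involved have mean zero, and the inequalities can hold simultaneously. The four distances have nonsingular covariance because $P$ has full support. By the central limit theorem, the imposed inequalities hold with a positive limiting probability. ∎

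#### Proof of Theorem 3

By Lemma 1, it suffices to prove the statements for limit fits.

*Part 1.* Suppose the claim fails along a sequence $g\to0$, with limit fits $\hat\lambda$. Pass to a subsequence on which $\tau^*$ is fixed and all the finitely many ratios considered below converge in $[0,\infty]$.

Call a true split *long* if $\lambda^*_\sigma/g^2\to\infty$, and *short* otherwise. By Lemma 3, long splits are retained with $\hat\lambda_\sigma\sim\lambda^*_\sigma$, and all other splits have $\hat\lambda_\sigma=O(g^2)$. For a short or false split, put

$$x_\sigma=\lim\hat\lambda_\sigma/g^2,\qquad\nu_\sigma=\lim P_\sigma/g^2.$$

Call a history *double* if it has exactly two changes, both on long edges. Under either $\lambda^*$ or $\hat\lambda$, every other history with at least two changes has weight $O(g^3)$. Let $\beta_\sigma\le1$ be the limit of $g^{-2}$ times the largest weight of a double history of $\chi_\sigma$, or zero if there is none. This limit is the same for $\lambda^*$ and $\hat\lambda$.

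For a short split, $\nu_\sigma\ge\kappa+\beta_\sigma>e\beta_\sigma$. For a false split, we claim that $\nu_\sigma\le2\beta_\sigma$.

To see this, remove the two changed edges of a double history from $\tau^*$. This leaves three components, each containing a tip. Only two states occur at the tips, so the tips of the two outer components make up one side $U$ of $\sigma$. Root $\tau^*$ at a tip outside $U$. Since $U$ is not a clade, the two outer tip sets are exactly the maximal clades contained in $U$. So each side of $\sigma$ gives at most one double history, which proves the claim.

Define a competitor $\lambda'$ on $\tau^*$ by $\lambda'_\sigma=\hat\lambda_\sigma$ on long edges and $\lambda'_\sigma=P_\sigma$ on short edges. Put $x'_\sigma=\nu_\sigma$ for short splits and $x'_\sigma=0$ for false ones. Since $\lambda'$ is at least a constant multiple of $\lambda^*$, there is $c>0$ with $M_{\lambda'}\ge cP$.

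We compute $L_P(\hat\lambda)-L_P(\lambda')$ from (2). The $\log Z$ terms contribute $\rho g^2\sum_\sigma(x_\sigma-x'_\sigma)+o(g^2)$, where the sum is over short and false splits. A pattern $\chi$ contributes $P(\chi)\log(M_{\lambda'}(\chi)/M_{\hat\lambda}(\chi))$, and there are four cases.

- The constant pattern and the patterns of long splits contribute zero. Every remaining pattern has $P$, $M_{\hat\lambda}$ and $M_{\lambda'}$ all $O(g^2)$.
- A pattern with $P(\chi)=o(g^2)$ contributes at least $-o(g^2)$, because $M_{\lambda'}\ge cP$ and $M_{\hat\lambda}=O(g^2)$.
- Suppose $P(\chi)/g^2$ has a positive limit and $\chi$ is not of the form $j\chi_\sigma$. Its best history under $\lambda'$ is double, so $M_{\hat\lambda}\ge M_{\lambda'}\ge cP$. Its best history under $\hat\lambda$ is then double too, and the contribution is zero.
- For a short or false split with $\nu_\sigma>0$, we have $M_\sigma(\hat\lambda)/g^2\to\max(x_\sigma,\beta_\sigma)$ and $M_\sigma(\lambda')/g^2\to\max(x'_\sigma,\beta_\sigma)>0$.

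Set $\psi_\sigma(x)=x-\nu_\sigma\log\max(x,\beta_\sigma)$, with $\psi_\sigma(x)=x$ if $\nu_\sigma=0$, allowing the value $+\infty$. Optimality of $\hat\lambda$ now gives

$$0\ge\sum_{\sigma\text{ short or false}}\big[\psi_\sigma(x_\sigma)-\psi_\sigma(x'_\sigma)\big].$$

On $[0,\infty)$, the unique minimizer of $\psi_\sigma$ is $\nu_\sigma$ if $\nu_\sigma>e\beta_\sigma$. It is $0$ if $\nu_\sigma<e\beta_\sigma$ or $\nu_\sigma=0$. In every case it equals $x'_\sigma$, so $x_\sigma=x'_\sigma$ throughout.

In particular, all short splits are eventually retained. The fit then retains every split of the binary tree $\tau^*$, and so retains no others. This is a contradiction.

*Part 2.* Give an internal edge $\sigma$ odds $\kappa g^2$. Give the two other edges at one of its endpoints odds $g$, and give all remaining edges odds $g^{3/2}$. By Lemma 3, every true edge other than $\sigma$ has fitted odds asymptotic to its true odds. Hence $M_\sigma^-(\hat\lambda)\ge(1-o(1))g^2$, and Lemma 4 applies. Since $P_\sigma\sim(1+\kappa)g^2$ and $1+\kappa<e$, the split $\sigma$ is not retained.

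*Part 3.* Increasing $\kappa$ if necessary, assume $e/2-1<\kappa<e-1$. Take six tips in cherries $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$, with pendant odds $g$. Join the cherries to a center by three *central* edges of odds $\kappa g^2$.

If $m>6$, replace tip $6$ by a clock-like binary subtree with $m-5$ tips and edge lengths of order $g^{3/2}$. Shorten the edge above it by the height of the subtree. The resulting tree is clock-like, with odds in $[\kappa g^2,g]$. Call the five tips and this subtree the six *blocks*.

By Lemma 3, all noncentral edges are retained with odds asymptotic to their true values. Any other retained split must therefore divide the blocks two against four or three against three.

A two-against-four split has

$$M^-_\sigma(\hat\lambda)\ge(1-o(1))g^2,\qquad P_\sigma\le(1+\kappa+o(1))g^2.$$

The first bound, applied to the central edges, verifies the hypothesis of Lemma 4. Since $1+\kappa<e$, that lemma shows that no such split is retained.

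Suppose no three-against-three split is retained either. Then the six blocks meet at one vertex of the fit, and $\sigma=123|456$ is compatible with all retained splits. In any history of $\chi_\sigma$, at least three blocks differ from that vertex. Thus $M_\sigma(\hat\lambda)\le(1+o(1))g^3$.

On the generating tree, the center can take the state of either side of $\sigma$. For each choice, the other side is produced with total weight at least $(1-o(1))(g^2+\kappa g^2)g$. So

$$P_\sigma\ge(2+2\kappa-o(1))g^3.$$

As $2+2\kappa>e$, this contradicts Lemma 2(a). Every limit fit therefore retains a three-against-three split, and all such splits are false. ∎

#### Proof of Theorem 4

Let $q=Q_{\alpha\beta}$ be a smallest off-diagonal entry of $Q$. Put $\bar q=\max_\gamma|Q_{\gamma\gamma}|$ and $\mu=\sum_\gamma\pi_\gamma|Q_{\gamma\gamma}|$. Choose $k\ge2$ with

$$2^k\pi_\alpha q>3\bar q.\tag{11}$$

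Let $\tau^*$ be a binary tree with tips $a_j,b_j,c_j$ for $1\le j\le k$, in which each $\{a_j,b_j\}$ and each $\{a_j,b_j,c_j\}$ is a side of a split. Give the pendant edges of the $a_j$ and $b_j$ length $g$, and call them *long*. Give the edge above each cherry $\{a_j,b_j\}$ length $qg^2$. Give all other edges length zero.

In every column $y$ of positive probability, the $c_j$ share a state $\gamma=\gamma(y)$. This state has distribution $\pi$. All sums below are over these columns.

*Step 1: a star is optimal on $\tau^*$.* Let $\hat t$ minimize the loss on $\tau^*$. By Lemma 3, the long edges have fitted lengths asymptotic to $g$, and the remaining edges have total fitted length $T=O(g^2)$. Let $t^\circ$ be obtained by setting those remaining lengths to zero, and write $G^\circ=G_{\tau^*,t^\circ}$.

If $d$ of the tips of $y$ differ from $\gamma$, then $P(y)=O(g^d)$ and $G^\circ(y)$ has exact order $g^d$. So $P=O(G^\circ)$.

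Exactly one ancestral assignment for $y$ has changes only on long edges. Under $\hat t$, its probability is

$$N(y)=G^\circ(y)\exp\big(-|Q_{\gamma\gamma}|T+O(T^2)\big).$$

Let $N'(y)$ be the largest probability of any other assignment. Using $\log\max(1,x)\le x/e$,

$$L_P(\tau^*,\hat t)-L_P(\tau^*,t^\circ)\ge\mu T-O(T^2)-\frac1e\sum_y\frac{P(y)}{N(y)}N'(y).$$

The assignments counted by $N'$ that have at least two changes have total probability $O(gT)$. One with a single change must have it on the edge above a cherry $\{a_j,b_j\}$, because every other non-long edge separates two of the $c_j$. These one-change assignments have total probability at most $(\mu+o(1))T$. For the resulting columns, with that cherry in state $\gamma'\ne\gamma$,

$$P(y)/N(y)\to1+q/Q_{\gamma\gamma'}\le2.$$

The difference in loss is therefore at least $(1-2/e-o(1))\mu T\ge0$. So $t^\circ$ is optimal on $\tau^*$ for small $g$.

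*Step 2: a false edge improves the star.* Insert an edge of length $s=3(qg)^{2k}/q$ that separates all the $a_j,b_j$ from all the $c_j$. Every column keeps a maximal probability of at least $e^{-\bar qs}G^\circ(y)$.

Let $y_0$ have state $\alpha$ at the $c_j$ and state $\beta$ elsewhere. Then

$$P(y_0)\sim2^k\pi_\alpha(qg)^{2k},\qquad G^\circ(y_0)\sim\pi_\alpha(qg)^{2k}.$$

A single change on the new edge explains $y_0$ with probability asymptotic to $3\pi_\alpha(qg)^{2k}$. The loss thus falls by at least

$$(qg)^{2k}\big[2^k\pi_\alpha\log3-3\bar q/q-o(1)\big],$$

which is positive by (11). Writing $\Phi_P(\tau)=\min_tL_P(\tau,t)$, we have found a topology $\tau'$ with $\Phi_P(\tau')<\Phi_P(\tau^*)$.

*Step 3: stability.* The function $P\mapsto\Phi_P(\tau)$ is continuous on the closed simplex. It is upper semicontinuous because it is the infimum, over positive finite $t$, of continuous linear functions of $P$. It is lower semicontinuous because $-\log G\ge0$ and, for each $\delta>0$, all $P'$ close to $P$ satisfy $P'\ge(1-\delta)P$.

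Fix $g$ small enough that all generating lengths are below $\varepsilon$. The strict inequality then persists on an open set of positive generating lengths below $\varepsilon$. For each point of that set, it also holds almost surely for the empirical distribution once $n$ is large. A joint estimate retaining no false split could be realized on $\tau^*$, so every joint estimate must retain a false split. ∎
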